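# Rare Types and Social Learning in Recurring Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jackson and Kalai gave conditions under which the players of a recurring game eventually behave as if they knew the distribution of types. We ask how many mistakes come first, and how much of the cost is due to rare types. Suppose that all but a share $\zeta$ of the population belongs to $k$ common types. With finitely many signals, a fixed small accuracy $\epsilon$, and $\zeta\le\epsilon/16$, the worst-case expected number of $\epsilon$-wrong forecasts over the infinite horizon is $1+k\zeta^2$, up to powers of $\log k$. The worst case is over all priors and strategies. With private values, perfect monitoring and independent populations, the same law governs the number of dates at which equilibrium play fails to be an $\epsilon$-equilibrium of the true game. With countably many types, the expected number of mistakes is finite if the types after the $k$th have ex ante probability $O(k^{-\alpha})$ for some $\alpha>1/2$. It can be infinite in matching pennies even when the ex ante distribution of types has finite entropy.

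## 1. Introduction

In a recurring game, each date brings new players drawn from a population whose composition is unknown. Jackson and Kalai (1997) proved that public forecasts eventually become correct. Under further conditions, play approaches a Bayesian equilibrium of the true game, and even a trembling hand perfect one. Their model allows countably many types, so it has room for small groups with unusual preferences or behavior. Such groups make no difference to whether forecasts converge.

This paper shows that they can make a large difference to the cost of learning. We count the dates, over the whole infinite horizon, at which the forecast is wrong by more than $\epsilon$. Throughout, the set of signals is finite and expectations are taken under the common prior.

Suppose that $k$ common types make up all but a share $\zeta$ of the population. The remaining types change the probability of any event in a given stage by at most $\zeta$. One might therefore expect them to be negligible once $\zeta$ is much smaller than $\epsilon$. The correct threshold is instead $\zeta\approx k^{-1/2}$. For fixed $\epsilon\le1/20$ and $\zeta\le\epsilon/16$, the worst-case expected number of mistakes is $1+k\zeta^2$ up to logarithmic factors. Theorem 1 gives the upper bound for every prior and every strategy profile. Theorem 2 gives the lower bound in an equilibrium of matching pennies that meets all the hypotheses of Jackson and Kalai's theorem on perfection.

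We then turn to countably many types, where Jackson and Kalai's results say that the number of mistakes is almost surely finite. Theorem 3 strengthens this to a finite expectation when the ex ante tail of the type distribution is $O(k^{-\alpha})$ with $\alpha>1/2$. Theorem 4 shows that the strengthening can fail with a tail that is $O(\exp(-(\ln k)^\beta))$ for every $\beta<1/2$. We do not locate the boundary between these two conditions.

Earlier counts of wrong forecasts, including those of Fudenberg and Levine (1992), Sandroni and Smorodinsky (1999) and Gossner (2011), depend on the prior weight of the truth. That weight can be arbitrarily small even with two types. Tao and Xu (2026) obtain rates for parametric populations whose types are observed after play. In online learning with noise, Ben-David, Pál and Shalev-Shwartz (2009) and Wu, Grama and Szpankowski (2023) give bounds for finite classes that do not depend on the horizon. Applied to a grid of populations, that approach gives a bound of order $k$, up to logarithms.

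The closest precedents for Theorem 2 are Du, Kakade, Wang and Yang (2020) and Lattimore, Szepesvári and Weisz (2020). They use nearly orthogonal vectors to show that a slightly misspecified linear model can make the search for a good action exponentially long. We borrow their geometry and realize it in equilibrium. The main new steps are the matching upper bound on mistakes over an infinite horizon and the layered construction in Theorem 4. Other borrowed tools are credited where they are used.

Section 2 describes the mechanism informally, and Section 3 sets out the model. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats countably many types, and Section 7 concludes.

## 2. Two Motivating Examples

The claims in this section are made precise in Section 5.

**EXAMPLE 1.** *A Marked Date.*

Matching pennies is played recurringly, and time is divided into rounds of $M$ dates. At one position in the round, the same in every round, the population of row players leans toward heads. At all other dates it is exactly unbiased. The marked position depends on the unknown composition of the population.

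Society needs on the order of $\ln M$ rounds to find the marked position, and until then it makes about one mistake per round. With only $k$ types this is a modest cost. The biases of the $M$ possible populations at the $M$ positions form a multiple of the identity matrix. That matrix has rank at most $k$, so $M\le k$.

**EXAMPLE 2.** *Rare Types Remove the Evidence.*

If biases as large as $\zeta$ are tolerated at unmarked dates, the same $k$ types can support a number of positions that is exponential in $k\zeta^2$. These small biases would be informative, however, because unmarked dates are so numerous.

Now add rare types, with total share $\zeta$, whose behavior exactly offsets the small biases. Unmarked dates again reveal nothing, and society makes on the order of $k\zeta^2$ mistakes. The large bias that society fails to predict comes entirely from the common types. The rare types only remove the evidence from which it could have been predicted.

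## 3. The Model

There are finitely many player roles, each with a finite action set and a countable type set. Let $\Theta$ be the set of type profiles. A distribution $\tau\in\Delta(\Theta)$ is drawn once from a commonly known Borel prior $\Gamma$, and nobody observes it.

At each date $t\ge1$, a new profile $\theta^t$ is drawn from $\tau$. Each player sees his or her own type and the public history $h^{t-1}=(s^1,\dots,s^{t-1})$, and acts according to a strategy profile $\sigma$. Types and actions generate a signal $s^t$ in a finite set $S$. The profile $\sigma$ is an *uncertain Bayesian equilibrium* if each player maximizes expected stage payoff given type and history.

Write $\|\mu-\mu'\|=\sup_B(\mu(B)-\mu'(B))$ for total variation distance. Let $P_tq$ be the distribution of $s^t$ when the current types are drawn from $q$. The map $P_t$ is linear, is determined by $h^{t-1}$, and does not increase distances. The true distribution of the next signal is $P_t\tau$. The *public forecast* is $\varphi_t=\Pr(s^t\in\cdot\mid h^{t-1})$.

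**Definition:** $N_\epsilon$ is the number of dates at which $\|\varphi_t-P_t\tau\|>\epsilon$.

**Definition:** $D_\epsilon$ is the number of dates at which the stage strategies are not a *tight $\epsilon$-Bayesian equilibrium* relative to $\tau$. At such a date, some type with positive probability under $\tau$ puts weight on an action that is more than $\epsilon$ below a best response in the game where $\tau$ is known.

**Definition:** A prior has *$k$ common types and rare share $\zeta$* if there is a fixed set $\Theta_0$ of at most $k$ profiles such that $\tau(\Theta_0)\ge1-\zeta$ almost surely.

**Definition:** An uncertain recurring game is *standard* if:

- payoffs lie in $[0,1]$ and depend only on the actions and one's own type;
- the signal is the action profile; and
- $\tau$ is a product of distributions $\tau_i$, one for each role, which are independent under $\Gamma$.

These are the private values, perfect monitoring and full independence conditions of Jackson and Kalai's Theorem 2.

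We use two inequalities of Hoeffding (1963). First, $\ln Ee^{\lambda X}\le\lambda EX+\lambda^2/8$ for a random variable $X\in[0,1]$. Second, an average of $s$ independent variables in $[0,1]$, or of $s$ draws without replacement from a list of numbers in $[0,1]$, exceeds its mean by $x>0$ or more with probability at most $e^{-2sx^2}$.

## 4. Social Learning with Rare Types

A *forecaster* assigns a distribution $r_t\in\Delta(S)$ to each history $h^{t-1}$. It is *$\eta$-accurate* on an outcome if $\|r_t-P_t\tau\|\le\eta$ at every date. The first lemma is a version of the finite-class arguments cited in the introduction.

**Lemma 1: Comparison with a Forecaster.** *Let $0<\eta\le1$, and let $A$ be the event that a given forecaster is $\eta$-accurate. Then $E[1_A\exp(\eta^2N_{4\eta}/4)]\le1$.*

**Proof:** Call $t$ a betting date if $\|r_t-\varphi_t\|>3\eta$. At such a date choose $B_t\subseteq S$, as a function of the history, with $r_t(B_t)-\varphi_t(B_t)>3\eta$, and put
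$$X_t=\tfrac{\eta}{2}\big(1\{s^t\in B_t\}-\varphi_t(B_t)\big).$$
At other dates put $X_t=0$. Let $W_T=\prod_{t\le T}(1+X_t)$, and let $n_T$ count the betting dates up to $T$. Since $E[X_t\mid h^{t-1}]=0$, we have $EW_T=1$.

Let $A_t$ be the event that the forecaster is accurate through date $t$. It is determined by $(\tau,h^{t-1})$. On $A_t$, at a betting date, $E[X_t\mid\tau,h^{t-1}]\ge\eta^2$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, it follows that
$$E[(1+X_t)^{-1}\mid\tau,h^{t-1}]\le1-\eta^2/2\le e^{-\eta^2/2}.$$
By induction, $E[1_{A_T}e^{\eta^2n_T/2}/W_T]\le1$. The Cauchy–Schwarz inequality then gives $E[1_{A_T}e^{\eta^2n_T/4}]\le1$. On $A$, every date counted by $N_{4\eta}$ is a betting date. Replace $A_T$ by its subset $A$ and let $T\to\infty$. ∎

**Theorem 1: An Upper Bound for Every Prior.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $0<\epsilon\le1/2$ and $0\le\zeta\le\epsilon/8$. Put $\Lambda=\ln(k/\epsilon)$ and*
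$$K=\frac{C\Lambda^2}{\epsilon^4}\Big(|S|+\ln\Lambda+\frac{k\zeta^2}{\epsilon^2}\Big).$$
*Take any prior, any strategy profile, and any nonempty set $\Theta_0$ of at most $k$ type profiles. If $G$ is the event $\{\tau(\Theta_0)\ge1-\zeta\}$, then*
$$E[1_G\,(N_\epsilon-K)^+]\le1/k.$$
*In particular, $EN_\epsilon\le K+1$ if the prior has $k$ common types and rare share $\zeta$.*

The proof begins with a crude bound at the much finer accuracy $8\zeta$. This yields a public estimate of $\tau$ that fits nearly all past dates closely. We show that such an estimate also predicts the current date, except on a short and publicly recognizable list of dates. A small family of forecasters handles the dates on that list.

**Proof:** We may assume that $\zeta\ge\epsilon/(1000\sqrt k)$. Raising $\zeta$ to this value enlarges $G$ and changes $K$ by at most a constant factor. All implied constants below are absolute, and ties are broken in a fixed order.

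*Step 1. A crude bound.* Let $\mathcal Q$ be the set of distributions on $\Theta_0$ whose coordinates are multiples of $1/\lceil k/\zeta\rceil$. Then $|\mathcal Q|\le(2k/\zeta)^k$. On $G$, conditioning $\tau$ on $\Theta_0$ and rounding gives $\tau^*\in\mathcal Q$ with $\|\tau-\tau^*\|\le2\zeta$.

Apply Lemma 1 with $\eta=2\zeta$ to each forecaster $r_t=P_tq$, $q\in\mathcal Q$, and add. This gives
$$E[1_G\exp(\zeta^2N_{8\zeta})]\le|\mathcal Q|.$$
Put $Q=2\zeta^{-2}\ln(4k|\mathcal Q|/\zeta^2)$ and $G'=G\cap\{N_{8\zeta}\le Q\}$. For $x\ge0$ we have $x1\{x>Q\}\le2\zeta^{-2}e^{\zeta^2x-\zeta^2Q/2}$. Since $N_\epsilon\le N_{8\zeta}$,
$$E[1_{G\setminus G'}N_\epsilon]\le\frac1{2k}.\tag{1}$$

If $\zeta>\epsilon/1000$, then $Q=O(k\Lambda/\epsilon^2)$ is at most $K$ for large $C$, and (1) proves the theorem. Assume from now on that $\zeta\le\epsilon/1000$. Note that $\ln Q=O(\Lambda)$.

*Step 2. A public estimate.* Let $\hat q_t\in\mathcal Q$ minimize the number of dates $u<t$ with $\|P_uq-\varphi_u\|>10\zeta$. On $G'$ this number is at most $Q$ for $q=\tau^*$, and hence also for $q=\hat q_t$.

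For $B\subseteq S$, let $x_{u,B}\in[0,1]^{\Theta_0}$ list the probabilities that $s^u\in B$, given the history and each type profile in $\Theta_0$. Put $z_t=\hat q_t-\tau^*$. On $G'$, for all but at most $2Q$ dates $u<t$,
$$|\langle z_t,x_{u,B}\rangle|\le20\zeta\quad\text{for every }B.\tag{2}$$
At the exceptional dates the left side is at most $1$. Also, $\langle z_t,z_t\rangle\le2$.

*Step 3. Active and quiet dates.* We combine a device from online regression (see Strehl and Littman (2007)) with the tensor powers used by Alon (2009) to bound the rank of a perturbed identity matrix.

Let $p\ge1$ be an integer, chosen below, and write $\Phi(x)=x^{\otimes p}$. Then $\langle\Phi(x),\Phi(y)\rangle=\langle x,y\rangle^p$. These vectors lie in the space of symmetric tensors, whose dimension $d$ satisfies
$$d\le\binom{k+p-1}{p}\le\min\Big\{k^p,\ \Big(\frac{e(k+p)}{p}\Big)^p\Big\}.$$
Put
$$\rho=\frac{(\epsilon/8)^{2p}}{2(2^p+2Q)},\qquad J=\frac{4d^2k^p}{\rho^2}.$$

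Let $V_1$ be the identity on this space. Call date $t$ *active* if some $B$ satisfies
$$\Phi(x_{t,B})^\top V_t^{-1}\Phi(x_{t,B})>\rho.$$
In that case take the first such $B$ and set $V_{t+1}=V_t+\Phi(x_{t,B})\Phi(x_{t,B})^\top$. Otherwise call $t$ *quiet* and set $V_{t+1}=V_t$. The status of date $t$ is determined by $h^{t-1}$.

Each active date multiplies the determinant by more than $1+\rho$. After $j$ active dates, every eigenvalue is at most $1+jk^p$. Since $\rho\le1$,
$$j\rho/2\le d\ln(1+jk^p)\le d\sqrt{jk^p}.$$
Consequently,
$$j\le J\qquad\text{and}\qquad j\rho\le2d\ln(1+Jk^p).\tag{3}$$
Because $d\le k^p$ and $\ln Q=O(\Lambda)$, there is an absolute $C_1\ge1$ such that, for every $p\ge1$,
$$\ln(1+Jk^p)\le C_1p\Lambda.\tag{4}$$

Let $\delta=160\zeta/\epsilon\le0.16$. Choose the least integer $p$ with $p\ge22k\delta^2$ and $2^p\ge4C_1\Lambda$. Then
$$p=O(1+\ln\Lambda+k\zeta^2/\epsilon^2).$$
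Moreover $e(k+p)\delta^2/p\le1/4$, so $d\delta^{2p}\le4^{-p}$.

Consider a quiet date $t$ on $G'$, preceded by $j$ active dates. By the Cauchy–Schwarz inequality and (2)–(4), every $B$ satisfies
$$\begin{aligned}
\langle z_t,x_{t,B}\rangle^{2p}&\le\rho\,\Phi(z_t)^\top V_t\Phi(z_t)\\
&\le\rho(2^p+2Q)+j\rho(20\zeta)^{2p}\\
&\le(\epsilon/8)^{2p}\big(\tfrac12+2C_1p\Lambda4^{-p}\big)\\
&\le(\epsilon/8)^{2p}.
\end{aligned}$$
The last line uses $p\le2^p$. Thus, on $G'$,
$$\|P_t\hat q_t-P_t\tau^*\|\le\epsilon/8\quad\text{at every quiet date.}\tag{5}$$

*Step 4. A small family of forecasters.* We index forecasters by their correction times, as in Ben-David, Pál and Shalev-Shwartz (2009). The corrections are multiplicative, as in Hardt and Rothblum (2010).

Let $\nu=\lfloor74\epsilon^{-2}\ln k\rfloor$. Each list of at most $\nu$ pairs $(j,B)$, with $1\le j\le J$ and $B\subseteq S$, defines a forecaster. It keeps a distribution $q$ on $\Theta_0$, initially uniform. At a quiet date it announces $P_t\hat q_t$. If $t$ is the $j$th active date, it goes through the listed pairs $(j,B)$ in order. For each one it multiplies $q(\theta)$ by $\exp(\epsilon x_{t,B}(\theta)/8)$ and renormalizes. It then announces $P_tq$. There are at most $Z=(1+J2^{|S|})^\nu$ such forecasters.

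Fix an outcome in $G'$ and build a list as follows. At the $j$th active date, as long as some $B$ satisfies $\langle\tau^*-q,x_{t,B}\rangle>\epsilon/8$, append $(j,B)$ and update $q$. By Hoeffding's first inequality, each update changes the relative entropy $\sum_\theta\tau^*(\theta)\ln(\tau^*(\theta)/q(\theta))$ by at most
$$-\frac\epsilon8\langle\tau^*-q,x_{t,B}\rangle+\frac18\Big(\frac\epsilon8\Big)^2\le-\frac{7\epsilon^2}{512}.$$
The relative entropy starts at no more than $\ln k$ and stays nonnegative. The list therefore has at most $\nu$ entries.

By construction and (5), the resulting forecaster is always within $\epsilon/8$ of $P_t\tau^*$. It is therefore $\epsilon/4$-accurate on this outcome. Summing Lemma 1 over the family gives
$$E[1_{G'}\exp(\epsilon^2N_\epsilon/64)]\le Z.$$
By (4), $\ln Z=O(\epsilon^{-2}\Lambda(|S|+p\Lambda))$. Hence $K\ge64\epsilon^{-2}\ln(128kZ/\epsilon^2)$ when $C$ is large. Using $x^+\le e^x$,
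$$E[1_{G'}(N_\epsilon-K)^+]\le64\epsilon^{-2}Ze^{-\epsilon^2K/64}\le\frac1{2k}.$$
Adding (1) completes the proof. ∎

## 5. Slow Convergence to Bayesian Equilibrium

We first connect forecasts with incentives.

**Lemma 2: From Forecasts to Equilibrium.** *In any uncertain Bayesian equilibrium of a standard game, $D_\epsilon\le N_{\epsilon/2}$ almost surely.*

**Proof:** The likelihood of a history is a product of factors, one depending on each $\tau_i$. The $\tau_i$ are therefore independent given the history. It follows that a player's belief about the others' actions is the corresponding marginal of $\varphi_t$. This holds for every type with positive probability given the history, which almost surely includes all types in the support of $\tau_i$.

The true distribution of the others' actions is the corresponding marginal of $P_t\tau$. If $\|\varphi_t-P_t\tau\|\le\epsilon/2$, each action's payoff is misjudged by at most $\epsilon/2$. Every subjective best response is then a true $\epsilon$-best response. ∎

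The lower bounds use matching pennies. The actions are $a_1,a_2\in\{-1,1\}$. Player 2 receives $1$ if they match and player 1 receives $1$ otherwise; the loser receives $0$. Player 2 has one type, types do not affect payoffs, and actions are observed. This game is standard under every prior. For any known $\tau$, every Bayesian equilibrium induces the uniform distribution on action pairs.

**Definition:** An *$(M,\gamma)$-system* on a finite set of types consists of distributions $q_1,\dots,q_M$ and $[-1,1]$-valued functions $f_1,\dots,f_M$, with $M\ge2$, such that
$$\langle q_l,f_j\rangle=\gamma\,1\{j=l\}\quad\text{for all }j,l.$$

**Lemma 3: Hiding a Date in Equilibrium.** *Let $0<\epsilon\le1/20$ and $\gamma=10\epsilon$. Take finitely or countably many $(M_n,\gamma)$-systems on disjoint sets of types of player 1. Let the prior choose system $n$ with probability $w_n>0$ and then choose one of its distributions uniformly. Matching pennies has an uncertain Bayesian equilibrium in which every forecast is uniform and*
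$$\min\{EN_\epsilon,ED_\epsilon\}\ge\frac1{30\gamma^2}\sum_nw_n\ln M_n.$$

**Proof:** For a type $\theta$ in system $n$, put $F_t(\theta)=f_j(\theta)$, where $j\equiv t\pmod{M_n}$. If the prior selects distribution $l$ of system $n$, call $t$ *marked* when $t\equiv l\pmod{M_n}$. Thus $\langle\tau,F_t\rangle=\gamma1\{t\text{ marked}\}$.

Define strategies inductively. Let
$$c_t=\gamma\Pr(t\text{ marked}\mid h^{t-1}),$$
which depends only on the strategies used before $t$. Type $\theta$ of player 1 randomizes so that $a_1$ has mean $(F_t(\theta)-c_t)/2$. Player 2 mixes evenly. Given $\tau$ and the history, the mean of $a_1$ is
$$\mu_t=\tfrac12\big(\gamma1\{t\text{ marked}\}-c_t\big).$$
Since $|\mu_t|\le1/4$, all histories have positive probability. Given the history alone, the mean is zero. So forecasts are uniform, every player is indifferent, and the strategies form an equilibrium.

Say that there is an *alarm* at $t$ if $c_t>\gamma/2$. An *error* is an alarm at an unmarked date or the absence of an alarm at a marked date. At an error, $|\mu_t|\ge\gamma/4$. The true distribution is then at distance $|\mu_t|/2>\epsilon$ from the forecast, and player 2 can gain $|\mu_t|/2>\epsilon$ by deviating. Every error is therefore counted by both $N_\epsilon$ and $D_\epsilon$.

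Condition on system $n$ and write $M=M_n$. Consider the first $R$ rounds of $M$ dates, where
$$R=\Big\lfloor\frac{\ln M}{2\gamma^2}\Big\rfloor\ge\frac{\ln M}{4\gamma^2}.$$
Let $\Pr_0$ be the law on these histories under which $a_1$ has conditional mean $-c_t/2$ and $a_2$ is independent and fair. Here $c_t$ is the same function of the history as before.

Let $L_l$ be the likelihood ratio of the law under $q_l$ to $\Pr_0$. Its one-date factor equals $1$ at unmarked dates. At each of the $R$ marked dates, the factor has conditional second moment
$$1+\frac{(\gamma/2)^2}{1-c_t^2/4}\le1+\gamma^2$$
under $\Pr_0$. Hence $E_0L_l^2\le e^{R\gamma^2}\le\sqrt M$. By two applications of Cauchy–Schwarz, any guess $\hat l$ based on these histories is correct with probability
$$\frac1M\sum_lE_0[L_l1\{\hat l=l\}]\le\frac{M^{1/4}}M\sum_l{\Pr}_0(\hat l=l)^{1/2}\le M^{-1/4}.\tag{6}$$

If a given round contains no error, the position of its first alarm is a correct guess. Each round thus contains an error with probability at least $1-2^{-1/4}$. The expected number of errors is at least $(1-2^{-1/4})R\ge\ln M/(30\gamma^2)$. Now average over $n$. ∎

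The prior in Lemma 3 has countable support, and uniform forecasts give what Jackson and Kalai call full subjective uncertainty. These equilibria therefore satisfy every hypothesis of their Theorem 2.

The next fact is well known.

**Lemma 4: Nearly Orthogonal Vectors.** *If $s$ is a positive integer, $\delta>0$ and $s\delta^2\ge4$, there are $v_1,\dots,v_M\in\{-1,1\}^s$ with $M\ge2$, $\ln M\ge s\delta^2/8$, and $|\langle v_j,v_l\rangle|\le\delta s$ for $j\ne l$.*

**Proof:** Draw $M=\lfloor e^{s\delta^2/4}\rfloor$ vectors independently and uniformly. By Hoeffding's second inequality, some pair violates the bound with probability at most $M(M-1)e^{-s\delta^2/2}<1$. Finally, $\lfloor y\rfloor\ge\sqrt y$ for $y\ge e$. ∎

**Theorem 2: Rare Types Slow Learning.** *There is an absolute constant $c>0$ with the following property. For $k\ge2$, $0<\epsilon\le1/20$ and $0\le\zeta\le1/2$, matching pennies has a finitely supported prior with $k$ common types and rare share $\zeta$, and an uncertain Bayesian equilibrium, such that*
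$$\min\{EN_\epsilon,ED_\epsilon\}\ge\frac c{\epsilon^2}\Big(1+\frac{k\zeta^2}{\epsilon^2}\Big).$$

**Proof:** Put $\gamma=10\epsilon$, $s=\lfloor k/2\rfloor$ and $\delta=\zeta/\gamma$. Suppose first that $s\delta^2\ge4$, and take the vectors of Lemma 4.

The common types are the pairs $(x,y)\in\{1,\dots,s\}\times\{-1,1\}$. The rare types are the vectors $z\in\{-1,1\}^M$. Define
$$f_j(x,y)=y\,v_j(x),\qquad f_j(z)=z_j.$$

Under $q_l$, the type is common with probability $1-\zeta$. In that case $x$ is uniform and $y$ has conditional mean $\gamma v_l(x)/(1-\zeta)$. Otherwise the type is rare and has independent coordinates, with
$$Ez_l=0,\qquad Ez_j=-\frac{\gamma\langle v_j,v_l\rangle}{\zeta s}\quad(j\ne l).$$
All these means lie in $[-1,1]$. The common types contribute $\gamma\langle v_j,v_l\rangle/s$ to $\langle q_l,f_j\rangle$. The rare types cancel this contribution when $j\ne l$ and contribute nothing when $j=l$. We have an $(M,\gamma)$-system.

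If $s\delta^2<4$, use instead two common types, their two point masses, and $\gamma$ times their indicator functions. In both cases, since $s\ge k/3$,
$$\ln M\ge\max\Big\{\ln2,\ \frac{s\delta^2}8\Big\}\ge\max\Big\{\ln2,\ \frac{k\zeta^2}{2400\epsilon^2}\Big\}.$$
Apply Lemma 3 to this single system. ∎

**Corollary 1: The Cost of Rare Types.** *Fix $0<\epsilon\le1/20$ and a bound, at least four, on the number of action profiles. For $k\ge2$ and $0\le\zeta\le\epsilon/16$, consider all uncertain Bayesian equilibria of standard games with $k$ common types and rare share $\zeta$. The supremum of $ED_\epsilon$ lies between*
$$c'(1+k\zeta^2)\qquad\text{and}\qquad C'(1+k\zeta^2)\ln^3k,$$
*where $c',C'>0$ do not depend on $k$ or $\zeta$. The same bounds hold for the supremum of $EN_\epsilon$ over such priors in arbitrary games with arbitrary strategies, given a fixed bound, at least four, on $|S|$.*

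**Proof:** Combine Theorem 1, Lemma 2 and Theorem 2. ∎

If $\zeta=k^{-a}$, the worst case is thus $k^{1-2a+o(1)}$ for $0<a<1/2$, and at most polylogarithmic for $a\ge1/2$.

## 6. Countably Many Types

Number the type profiles $1,2,\dots$, and let $\theta$ denote the number of the profile drawn at the first date. Its distribution, $m=\int\tau\,d\Gamma(\tau)$, is the *ex ante distribution of types*. We ask when $m$ alone guarantees a finite expected number of mistakes.

**Theorem 3: A Sufficient Tail Condition.** *Suppose that $\Pr(\theta>k)=O(k^{-\alpha})$ for some $\alpha>1/2$. Then $EN_\epsilon<\infty$ for every strategy profile and every $\epsilon>0$. In every uncertain Bayesian equilibrium of a standard game, $ED_\epsilon<\infty$ as well.*

**Proof:** We may take $\epsilon\le1/2$. For $j\ge1$, apply Theorem 1 with $k=2^j$, $\Theta_0=\{1,\dots,k\}$ and $\zeta=\epsilon/(8\sqrt k)$. Call the resulting event and bound $G_j$ and $K_j$. With constants independent of $j$, we have $K_j=O(j^3)$. By Markov's inequality,
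$$\Pr(G_j^c)\le\Pr(\theta>2^j)/\zeta=O(2^{-j(\alpha-1/2)}).$$
Almost surely some $G_j$ occurs. Splitting according to the first one gives
$$EN_\epsilon\le\sum_{j\ge1}2^{-j}+K_1+\sum_{j\ge2}K_j\Pr(G_{j-1}^c)<\infty.$$
The second claim follows from Lemma 2. ∎

Entropy bounds how much a martingale of beliefs about a countable variable can move (see Neyman (2013)). It is therefore natural to hope that finite entropy of $m$ could replace the tail condition. The next theorem shows that a much stronger condition is still insufficient.

**Theorem 4: Infinitely Many Mistakes in Expectation.** *Matching pennies has a countably supported prior on countably many types, and an uncertain Bayesian equilibrium with uniform forecasts, such that*
$$E\exp\big((\ln\theta)^\beta\big)<\infty\quad\text{for every }0<\beta<1/2,$$
*and yet $EN_{1/20}=ED_{1/20}=\infty$. In particular, $m$ has finite entropy and $\ln\theta$ has finite moments of all orders.*

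In Theorem 2, one large group of rare types does all the offsetting. Here we use layers, each correcting what the previous one leaves. The construction is a randomized telescoping sum, in the spirit of Rhee and Glynn (2015) and of the coin simulations of Nacu and Peres (2005).

**Proof:** Put
$$b_r=\frac35+\frac3{10(r+1)},\qquad\lambda_r=\exp\big(-2^r(b_{r-1}-b_r)^2\big)=\exp\Big(-\frac{9\cdot2^r}{100r^2(r+1)^2}\Big).$$
Fix $r_0\ge6$ with $\sum_{r>r_0}\lambda_r\le1$, and redefine $\lambda_{r_0}=1$.

*Step 1. The types of one system.* Fix $n>r_0$ and let $s=2^n$. Lemma 4, with $\delta=1/5$, gives $M_n$ vectors in $\{-1,1\}^s$ with $\ln M_n\ge2^n/200$. Any two agree in at most a fraction $3/5$ of their coordinates.

For $r_0\le r\le n$, a type in *layer $r$* is a pair $(I,y)$, where $I\subseteq\{1,\dots,s\}$ has $2^r$ elements and $y\in\{-1,1\}^I$. Let $Z=\sum_{r=r_0}^n\lambda_r\in[1,2]$. Under $q_l$, layer $r$ has probability $\lambda_r/Z$. Within the layer, $I$ is uniform and $y$ is the restriction of $v_l$ to $I$. Write $E_{l,r}$ for expectation under this conditional distribution.

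*Step 2. Exact cancellation.* Fix $j$. Let $a(I,y)$ be the fraction of $I$ on which $y$ agrees with $v_j$. On layer $r_0$, put $g_{r_0}=1\{a>b_{r_0}\}$.

On each higher layer, let $\bar g_r(I,y)$ be the average of $g_{r-1}(I',y|_{I'})$ over all $I'\subset I$ of half the size, and put
$$g_r=\bar g_r\,1\{a>b_r\}.$$
By induction, $g_r$ takes values in $[0,1]$, vanishes when $a\le b_r$, and equals $1$ when $a=1$.

The functions $g_r$ and $\bar g_r$ differ only where $a\le b_r$. There, $\bar g_r$ is at most the probability that a random half of $I$ has agreement above $b_{r-1}$. Hoeffding's inequality for sampling without replacement gives
$$|g_r-\bar g_r|\le\lambda_r.$$
Define $f_j=(Z/2)g_{r_0}$ on layer $r_0$, and $f_j=(Z/2)(g_r-\bar g_r)/\lambda_r$ on each higher layer. Then $|f_j|\le1$.

A uniform half of a uniform set is uniform, so $E_{l,r}\bar g_r=E_{l,r-1}g_{r-1}$. Therefore
$$\langle q_l,f_j\rangle=\frac12\Big(E_{l,r_0}g_{r_0}+\sum_{r=r_0+1}^n\big(E_{l,r}g_r-E_{l,r-1}g_{r-1}\big)\Big)=\frac12E_{l,n}g_n.$$
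In layer $n$, the set $I$ contains every coordinate. There $a=1$ if $j=l$, and $a\le3/5<b_n$ otherwise. We have built an $(M_n,1/2)$-system.

*Step 3. The prior.* Take disjoint copies of these systems, with weights $w_n=2^{r_0-n}$ for $n>r_0$. The weights sum to one, while $\sum_nw_n\ln M_n=\infty$. Lemma 3 gives the required equilibrium.

*Step 4. The tail.* Assign the *length* $\ell=(n+1)2^r$ to the types in layer $r$ of system $n$. This layer has at most $(2s)^{2^r}=2^\ell$ types, and its ex ante probability is at most $w_n\lambda_r$.

Number all types in order of length. At most $\ell^2$ layers have length at most $\ell$, so a type of length $\ell$ has number $\theta\le\ell^22^\ell\le e^{2\ell}$. Hence
$$(\ln\theta)^\beta\le\big((2n+2)2^r\big)^\beta\le(2n+2)^{2\beta}+2^{2\beta r}.$$
It follows that
$$E\exp\big((\ln\theta)^\beta\big)\le\Big(\sum_{n>r_0}w_n\exp\big((2n+2)^{2\beta}\big)\Big)\Big(\sum_{r\ge r_0}\lambda_r\exp\big(2^{2\beta r}\big)\Big).$$
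Both series converge when $2\beta<1$. All moments of $\ln\theta$ are therefore finite. Comparing $m$ with the distribution proportional to $\theta^{-2}$ bounds its entropy by $\ln(\pi^2/6)+2E\ln\theta$. ∎

## 7. Concluding Remarks

First, our lower bounds select an equilibrium in which players are indifferent. This suffices to limit improvements of Jackson and Kalai's theorems, which cover every equilibrium meeting their hypotheses. In Theorem 2, the selection can be avoided by allowing a public state, as their Section 8 does.

Take the main construction in that proof, in which each $f_j$ has values $\pm1$, and let the state $j$ cycle through $1,\dots,M$. Pay player 1 for choosing $f_j(\theta)$, so that this action is strictly dominant. Let player 2 choose between the sure payoff $1/2+\gamma/4$ and the risky payoff $(1+a_1)/2$. The risky action is best exactly at marked dates, and a wrong choice costs $\gamma/4$. Treat a risky choice as an alarm, and let $a_1$ be fair under $\Pr_0$ while player 2 follows the given strategy. The second moment at a marked date is then $1+\gamma^2$, so (6) still holds. Every equilibrium of this game has at least $\ln M/(30\gamma^2)$ wrong choices in expectation.

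Second, we count mistakes because the date of the last one has no uniform bound. In matching pennies, all types can mix evenly for an arbitrarily long time before the construction of Lemma 3 begins.

Finally, two gaps remain. The bounds of Theorems 1 and 2 agree in the powers of $k$ and $\zeta$, but they differ in logarithmic factors and in the power of $\epsilon$. For countably many types, we do not know whether an ex ante tail of order $k^{-\alpha}$ with $0<\alpha\le1/2$ guarantees a finite expected number of mistakes.
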